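\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{times}

\spnewtheorem{procedure}{Procedure}{\bfseries}{\rmfamily}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gk}{\mathcal{G}_k}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\used}{\mathsf{used}}
\newcommand{\first}{\mathit{first}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}

\title{A Platonic Dichotomy for Bounded-Step Verification of Non-Merging Whole
Neighbourhood Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Delzanno and St\"uckrath extended graph rewriting by universally quantified
patterns that match the whole neighbourhood of a node. They showed that one
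backward step needs only linearly many copies of these patterns. We determine
for how many consecutive steps the number of copies can still be bounded. We
consider rules that merge neither nodes nor edges and whose patterns have at most
$w$ nodes of their own. We ask whether some uniformly initialized network of
arbitrary topology covers a given error graph within $n$ steps of the exact
semantics. For fixed $n,w\ge1$ with $1/n+1/w>1/2$ this problem is NP-complete,
and for a fixed rule set a smallest witness is at most linear in the error graph.
In all other cases the problem is undecidable, even for a fixed set of
relabelling rules, and no computable bound exists. The border is the one that
separates the Platonic solids from the regular tessellations of the plane.
\end{abstract}

\section{Introduction}
Many distributed protocols contain steps in which a process inspects or changes
all of its connections at once. Delzanno and St\"uckrath \cite{DS14} model such
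steps by graph transformation systems with universally quantified rules (UGTS).
A rule has a fixed core and a set of patterns. It is applied by adding copies of
the patterns until every edge at certain core nodes is matched. Their
verification procedure rests on an \emph{instantiation bound}: a backward step
from a graph $F$ never needs more copies than $F$ has nodes and edges
\cite[Proposition~1]{DS14}. After each step the result is closed upwards. This
forgets the universal conditions, so the search may report errors that do not
exist.

The obvious way to gain precision is to treat several consecutive steps exactly,
either to postpone the upward closure or to check whether a short error trace is
real. For ordinary graph rewriting this is harmless, since $n$ steps touch a
bounded number of nodes. For UGTS it calls for an instantiation bound for $n$
steps.

We show exactly when such a bound exists for rules that do not merge nodes or
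edges. Call the largest number of nodes that a pattern adds to the core the
\emph{width} of the system. Let $\Cov(n,w)$ be the problem whether a given
non-merging UGTS of width at most $w$ can cover a given graph $F$ within $n$
steps. The computation may start in any network in which all processes are in
their initial state. For all $n,w\ge1$ we prove the following.
\begin{itemize}
\item If $1/n+1/w\le1/2$, then $\Cov(n,w)$ is undecidable, already for one fixed
set of relabelling rules, and no computable instantiation bound exists
(Proposition~\ref{prop:undec}).
\item If $1/n+1/w>1/2$, then $\Cov(n,w)$ is NP-complete. For each fixed rule set,
every positive instance has a witness with $O(|F|)$ copies of patterns
(Proposition~\ref{prop:dec}).
\end{itemize}
The following table shows both cases, with U standing for undecidable.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|ccccc}
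 & $w\le2$ & $w=3$ & $w=4$ & $w=5$ & $w\ge6$\\\hline
$n\le2$ & NP & NP & NP & NP & NP\\
$n=3$ & NP & \textbf{NP} & \textbf{NP} & \textbf{NP} & U\\
$n=4$ & NP & \textbf{NP} & U & U & U\\
$n=5$ & NP & \textbf{NP} & U & U & U\\
$n\ge6$ & NP & U & U & U & U
\end{tabular}
\end{center}
We also show that the predecessor basis of \cite{DS14} cannot be computed for
three steps, even if only predecessors without paths of length three are
wanted (Proposition~\ref{prop:basis}).

The explanation is geometric. In $n$ steps a node can lie in $n$ copies of
patterns with $w$ nodes each, like a vertex at which $n$ polygons with $w$ corners
meet. For $(n,w)=(3,6)$, $(4,4)$ and $(6,3)$ the rules can force the neighbourhood
of a single node to be a torus made of hexagons, squares or triangles. The five
bold entries correspond to the Platonic solids, where such a surface closes up
after a bounded number of faces. Copies of patterns need not form a surface,
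however. The main work is to show that in the decidable cases no other way of
overlapping them does better.

The proofs of all lemmas are given in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
We recall the model of \cite{DS14}. For non-merging rules the pushouts used there
amount to removing and adding nodes and edges, and we state the semantics in this
form.

\paragraph{Hypergraph}
Let $\Lambda$ be a finite set of labels with arities. A \emph{slot} over a set $V$
is a label together with a sequence of elements of $V$ whose length is the arity
of the label. A \emph{graph} $G$ is given by a finite set $V_G$ of nodes and the
number $G(s)$ of edges on each slot $s$ over $V_G$. We put $G(s)=0$ for all other
slots. The label of a unary edge is called a \emph{state} of its node.

We write $F\subseteq G$ if there is an injection $\varphi\colon V_F\to V_G$ with
$F(s)\le G(\varphi(s))$ for all slots $s$ over $V_F$. The upward closure of a set
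$\mathcal S$ of graphs is $\up\mathcal S$, and $\mathcal B$ is a \emph{basis} of
$\up\mathcal B$. The class $\Gk$ consists of the graphs without undirected paths of
length greater than $k$. It is well-quasi-ordered by $\subseteq$
\cite{Ding92,KS14}.

\paragraph{Rule}
A \emph{rule} $\rho=(r,U)$ consists of a partial morphism $r\colon L\pto R$, its
\emph{core}, and a finite set $U$ of \emph{quantifications}. Each $u\in U$ consists
of an embedding $p_u\colon L\to L_u$ and a partial morphism $q_u\colon L_u\pto R_u$
that is defined on the copy of $L$. All rules in this paper are
\emph{non-merging}, i.e.\ $r$ and all $q_u$ are injective. We can therefore
identify elements along these morphisms.

The nodes of $L$ and $R$ are the \emph{core nodes}. The nodes of $L_u$ and $R_u$
outside $L$ are the \emph{private nodes} of $u$. A core node or private node is
\emph{deleted} if it occurs only on the left of $r$ or $q_u$, respectively. It is
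\emph{created} if it occurs only on the right, and \emph{kept} otherwise. The
\emph{left} and \emph{right edges} of the core are the edges of $L$ and $R$. Those
of $u$ are the edges of $L_u$ and $R_u$ outside $L$. A node of $L$ is
\emph{quantified} if it is incident to a left edge of some $u\in U$, and each $u$
must have such an edge.

A \emph{UGTS} $\R$ is a finite set of rules. Its \emph{width} is the largest
number of private nodes of one quantification, or $0$ if there is none. The width
does not restrict the cores, the arities or the number of quantifications. We
write $|\R|,|F|\ge1$ for the lengths of encodings that list all nodes and edges.

\paragraph{Rewriting step}
An \emph{instantiation} of $\rho$ of \emph{length} $j$ consists of the core and $j$
copies of quantifications, each with its own private nodes. To apply it to $G$,
place its nodes injectively: kept and deleted nodes on nodes of $G$, and created
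nodes on fresh names. Let $a(s)$ and $b(s)$ be the numbers of left and right edges
that are placed on the slot $s$. We require for all $s$ that
\[
G(s)\ge a(s),\quad\text{with equality if $s$ contains the image of a quantified
node.}
\]
The result $G'$ has the nodes of $G$, without the deleted and with the created
ones. For slots over these nodes, $G'(s)=G(s)-a(s)+b(s)$. We write
$G\Rightarrow G'$. A computation $G_0\Rightarrow\dots\Rightarrow G_m$
\emph{covers} $F$ if $F\subseteq G_m$. The set $\Pred^n(\mathcal S)$ contains the
graphs that reach $\mathcal S$ in $n$ steps.

\paragraph{Network}
A \emph{network} is a graph in which every node carries exactly one unary
$\init$-edge and all other edges are binary $\link$-edges. Links join distinct
nodes, and two nodes are joined by at most one link. Examples are the initial
configurations of the Dining Philosophers in \cite{DS14}, with thinking
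philosophers and one free fork per connection. A \emph{star} is a network whose
links are exactly those from all other nodes to one centre.

\section{Coverability within a Bounded Number of Steps}
We begin with an example of what two universal conditions can express together.

\begin{example}\label{ex:double}
Let $k\ge1$. Both of the following rules have one quantified node, the \emph{hub},
and each other node has a preserved link to the hub. The core of the first rule
changes the state of the hub from $\init$ to $S_1$, and the state of one neighbour
from $\init$ to $B_0$. For $1\le j\le k$ a quantification changes three neighbours
from $\init$ to $A_j,B_j,B_j$. The second rule changes the hub from $S_1$ to $S_2$.
Its quantifications match two neighbours in states $B_{j-1},A_j$, or one neighbour
in state $B_k$. Let $F$ be a single node in state $S_2$.

The first step produces twice as many $B_j$ as $A_j$, and the second requires as
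many $A_j$ as $B_{j-1}$. Hence $F$ can be covered in two steps, but only with an
instantiation of length at least $2^k$. Without the quantification for $B_k$, it
cannot be covered in two steps at all. In both cases two steps of the backward
search of \cite{DS14} report every network that has a link.
\end{example}

One cannot expect finite bases for two steps. Let one rule match the neighbours of
a hub in pairs joined by a red edge, and let the next rule do the same for blue
edges. Let $F$ consist of the hub in its last state and one neighbour. Then every
alternating cycle, attached to a hub, is a minimal element of
$\Pred^2(\up\{F\})$. We therefore ask only for the existence of a computation.

\begin{definition}[Bounded coverability]
Let $n,w\ge1$. An instance of $\Cov(n,w)$ is a non-merging UGTS $\R$ of width at
most $w$ together with a graph $F$. A \emph{witness} is a computation of at most
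$n$ steps that starts in a network and covers $F$. The problem is to decide whether
a witness exists.
\end{definition}

\section{Undecidability from Plane Tessellations}
Let $C$ be a finite set of tiles, let $\Hor,\Ver\subseteq C^2$, and put $e_1=(1,0)$
and $e_2=(0,1)$. A \emph{tiling} is a map $t\colon\Z^2\to C$ with
$(t(p),t(p+e_1))\in\Hor$ and $(t(p),t(p+e_2))\in\Ver$ for all positions $p$. It is
\emph{periodic} if it is invariant under $N\Z^2$ for some $N\ge1$. A word
$c=c_0\dots c_d\in C^+$ is \emph{extendable} if some periodic tiling has
$t(j,0)=c_j$ for $0\le j\le d$. We use the following easy relative of the periodic
domino problem \cite{GK72}.

\begin{lemma}\label{lem:tiling}
There are fixed $C$, $\Hor$ and $\Ver$ for which it is undecidable whether a given
word is extendable.
\end{lemma}

For three pairs $(n,w)$ we draw a regular tessellation on $\Z^2$. Its \emph{faces}
are sets of $w$ positions, and they are divided into $n$ \emph{classes}.
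\begin{itemize}
\item For $(3,6)$ the faces are the bricks $\{x,x+1,x+2\}\times\{y,y+1\}$ with
$x+y$ even. The class is $x\bmod3$.
\item For $(4,4)$ the faces are the squares $\{x,x+1\}\times\{y,y+1\}$. The class is
$(x\bmod2,\,y\bmod2)$.
\item For $(6,3)$ the faces are the triangles $\{p,p+e_j,p+e_1+e_2\}$ with $p=(x,y)$
and $j\in\{1,2\}$. The class is $(j,\,(x+y)\bmod3)$.
\end{itemize}
Number the classes $1,\dots,n$. Write $p\sim q$ if $p\ne q$ lie in a common face,
and let $\first(p,q)$ be the least class of such a face. In all three cases the
following holds.
\begin{description}
\item[(F1)] Each class is a partition of $\Z^2$ that is invariant under $6\Z^2$.
\item[(F2)] If $p\sim q$, then $p$ and $q$ differ by at most $2$ in each coordinate.
\item[(F3)] For all $p$ and $j\in\{1,2\}$, some face contains $p$, $p+e_j$ and
$p+e_1+e_2$.
\end{description}
Let $\bar p$ be the residue of $p$ modulo $6\Z^2$, and order positions
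lexicographically. We use hub states $S_0=\init,S_1,\dots,S_n$, \emph{tile states}
$[\bar p,c]$ with $c\in C$, and a binary label $\used$.

\begin{definition}[Tessellation rules]
The system $\R_{n,w}$ has rules $\rho_1,\dots,\rho_n$. The core of $\rho_i$ is a
single kept node, the hub, whose state changes from $S_{i-1}$ to $S_i$. The rule has
one quantification for each face $f$ of class $i$, up to translation by $6\Z^2$, and
each map $t\colon f\to C$ that respects $\Hor$ and $\Ver$ inside $f$. This
quantification has kept private nodes $v_p$ for $p\in f$, and the following edges.
\begin{enumerate}
\item Each $v_p$ has a link to the hub on both sides.
\item On the right $v_p$ has state $[\bar p,t(p)]$. On the left it has state $\init$
if $i=1$, and state $[\bar p,t(p)]$ otherwise.
\item For $p<q$ in $f$ there is an edge from $v_p$ to $v_q$. On the right it is
labelled $\used$. On the left it is labelled $\link$ if $\first(p,q)=i$, and $\used$
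otherwise.
\end{enumerate}
The system $\R^*_{n,w}$ is obtained by omitting the left $\link$-edges in item~3.
\end{definition}

Both systems are non-merging and have width $w$, and $\R_{n,w}$ only relabels edges.
For a word $c=c_0\dots c_d$ we define the graph $F_c$. It has a hub in state $S_n$
and nodes $v_0,\dots,v_d$. The node $v_j$ has state $[\overline{(j,0)},c_j]$, a link
to the hub and, if $j<d$, a $\used$-edge to $v_{j+1}$.

\begin{lemma}\label{lem:reduction}
Let $(n,w)\in\{(3,6),(4,4),(6,3)\}$.
\begin{enumerate}
\item If $c$ is extendable, then $F_c$ is covered in $n$ steps of $\R_{n,w}$ from a
network, and in $n$ steps of $\R^*_{n,w}$ from a star.
\item If a computation of either system, of any length, starts in a subgraph of a
network and covers $F_c$, then $c$ is extendable.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:undec}
Let $1/n+1/w\le1/2$. There is a fixed non-merging UGTS of width at most $w$, which
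only relabels edges, for which $\Cov(n,w)$ is undecidable. For this system there is
no computable function $g$ such that every positive instance $F$ has a witness with
instantiations of length at most $g(F)$.
\end{proposition}

\begin{proof}
The pair $(n,w)$ is componentwise at least one of the three pairs $(n',w')$ above.
By Lemma~\ref{lem:reduction}, the instance $(\R_{n',w'},F_c)$ of $\Cov(n,w)$ is
positive iff $c$ is extendable. This is undecidable by Lemma~\ref{lem:tiling}.
Nodes that are never matched and lie outside the image of $F$ can be removed from a
witness. Hence a function $g$ would bound the size of the network as well, and
exhaustive search would decide the problem. \qed
\end{proof}

A finite basis of $\up(\Pred^1(\up\{F\})\cap\Gk)$ is computable for every graph $F$
\cite[Proposition~2]{DS14}. This does not extend to three steps. As in that
statement, the path bound is imposed on the first graph of the computation only.

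\begin{proposition}\label{prop:basis}
For the system $\R^*_{3,6}$ and every $k\ge2$, the set
$\up(\Pred^3(\up\{F\})\cap\Gk)$ has a finite basis for every $F$, but no algorithm
computes one from $F$.
\end{proposition}

\begin{proof}
A finite basis exists because $\Gk$ is well-quasi-ordered. Stars belong to
$\mathcal G_2$. So by Lemma~\ref{lem:reduction} the set for $F_c$ contains a star iff
$c$ is extendable. Given a finite basis, we could decide this by testing whether one
of its elements is a subgraph of a star. \qed
\end{proof}

\section{A Procedure for the Remaining Cases}
In this section $n$ and $w$ are fixed with $1/n+1/w>1/2$. Constants, polynomials and
$O$-notation may depend on them. We first describe a witness by the incidence graph
between nodes and copies of quantifications. Its correctness depends on the
$4$-cycles of this graph, since these record that two copies share two nodes. We
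then replace the graph by one whose cycles no longer matter. That graph can be cut
up and reassembled according to any solution of a linear system.

\subsection*{Describing a Witness}
Fix a constant \emph{palette} of colours, large enough to colour every simple graph
of degree at most $\max(n,w)$ so that distinct vertices at distance at most $4$ get
distinct colours.

\begin{definition}[Frame]
A \emph{frame} for $(\R,F)$ consists of
\begin{itemize}
\item rules $\rho_1,\dots,\rho_m\in\R$ with $0\le m\le n$;
\item a set $Z$ of at most $n|\R|+|F|$ \emph{anchors}, each with a \emph{lifetime},
which is a non-empty interval in $\{0,\dots,m\}$;
\item for each $i$ an injection $\mu_i$ from the core nodes of $\rho_i$ into $Z$;
\item a network $N_0$ on the anchors alive at time $0$, and an injection $\varphi$
from $V_F$ into the anchors alive at time $m$.
\end{itemize}
\end{definition}

\begin{definition}[Description]
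A \emph{point label} consists of a colour and a lifetime. A \emph{block label}
consists of a colour, a step $i$, a quantification $u$ of $\rho_i$, and a list that
assigns to each private node of $u$ an anchor or a point label. The listed anchors
are distinct, and so are the listed colours. A label is \emph{plain} if it lists no
anchor.

A \emph{description} is a finite simple bipartite graph whose vertices are
\emph{points} and \emph{blocks}, with labels of the respective kind. The neighbours
of each block must carry exactly the point labels that it lists, once each. The
description is \emph{coherent} if any two walks of length $2$ that start in the same
point and end in the same colour also end in the same point.
\end{definition}

We regard anchors and points as nodes. The map $\mu_i$ places the core of $\rho_i$ on
them, and each block of step $i$ places one copy of its quantification. A node
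\emph{plays a role} in step $i$ for each core node or private node placed on it in
this way. Let $a_i(s)$ and $b_i(s)$ count the left and right edges placed on the slot
$s$ in step $i$. We need one condition on a node $v$, and one on a slot $s$ with an
initial value $g_0$.
\begin{description}
\item[(N)] In each step $i$ the node $v$ plays at most one role. It plays a created
role iff its lifetime starts at $i$, and a deleted role iff its lifetime ends at
$i-1$. It plays a kept role only if it is alive at $i-1$ and at $i$.
\item[(E)] Put $g_i=g_{i-1}-a_i(s)+b_i(s)$ if all nodes of $s$ are alive at $i$, and
$g_i=0$ otherwise. Then $g_{i-1}\ge a_i(s)$ for $1\le i\le m$, with equality if $s$
contains the $\mu_i$-image of a quantified node. Moreover, $g_m$ is at least the
number of edges of $\varphi(F)$ on $s$.
\end{description}
The two $\link$-slots between two distinct nodes form a \emph{bundle}, and every
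other slot is a bundle by itself. Initial values for a bundle are \emph{admissible}
if they occur in some network on the nodes alive at time $0$ that induces $N_0$ on the
anchors. Admissible values can be chosen independently for different bundles. A
bundle is \emph{consistent} if some admissible values satisfy (E) for its slots. A
description is \emph{valid} if all nodes satisfy (N) and all bundles are consistent.
In a valid description points have degree at most $n$, and blocks have degree at
most $w$.

\begin{lemma}\label{lem:description}
Descriptions have the following properties.
\begin{enumerate}
\item Every witness yields a frame and a valid description in which distinct vertices
at distance at most $4$ have distinct colours. Every valid description with $M$
vertices yields a witness with instantiations of length at most $M$ and a network of
at most $M+|Z|$ nodes.
\item There is a polynomial-time \emph{local test} that reads the frame, the label of
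a point $v$ and the labels of its neighbours. In a coherent description it succeeds
iff $v$ satisfies (N) and all bundles containing $v$ are consistent.
\item Condition (N) for the anchors and consistency of the bundles over $Z$ are
equivalent to a system of linear inequalities in the numbers of blocks with each
label. These \emph{anchor constraints} can be computed from the frame in polynomial
time. Their coefficients are $O(|\R|)$, and their constant terms are $O(|\R|+|F|)$.
\end{enumerate}
\end{lemma}

\subsection*{Removing the Cycles}
The \emph{reduced form} of a walk in a simple graph is obtained by replacing subwalks
$x,y,x$ by $x$ as long as possible. It is unique. We write $\alpha\simeq\beta$ if
$\alpha$ and $\beta$ have the same reduced form. The next lemma is the only place
where $1/n+1/w>1/2$ is used.

\begin{lemma}[Skeleton]\label{lem:skeleton}
There is a constant $\ell\ge1$ with the following property. Let $\Gamma$ be a finite
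simple bipartite graph whose two sides have degrees at most $n$ and $w$, respectively.
Then there is a simple graph $T$ on the same vertices, with a walk $\pi(x,y)$ from $x$
to $y$ in $T$ for all $x,y$ adjacent in $\Gamma$, such that:
\begin{description}
\item[(S1)] Vertices adjacent in $T$ have distance at most $2$ in $\Gamma$.
\item[(S2)] The walk $\pi(x,y)$ has length at most $\ell$, and $\pi(y,x)$ is its
reverse.
\item[(S3)] If $x,y,z$ and $x,y',z$ are walks in $\Gamma$, then
$\pi(x,y)\pi(y,z)\simeq\pi(x,y')\pi(y',z)$.
\end{description}
\end{lemma}

By (S3), every $4$-cycle of $\Gamma$ closes in $T$ by backtracking alone. It will
therefore also close in any graph with the same local unfoldings as $T$.

\subsection*{Counting Views}
A \emph{route} is a walk of length at most $\ell$ in the complete graph on the palette.
An \emph{extended label} is a label together with a set of routes that start in its
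colour. A simple graph with extended labels is \emph{proper} if each vertex and its
neighbours have pairwise distinct colours. In a proper graph a walk is determined by
its first vertex and its colour sequence. Reducing the walk corresponds to reducing
that sequence.

A \emph{view} is a rooted unordered tree of depth at most $\ell$ with extended labels,
in which each vertex and its children have pairwise distinct colours. It is
\emph{plain} if all its labels are plain. The view of a vertex $x$ in a proper graph is
the tree of all walks of length at most $\ell$ from $x$, including those that backtrack.

\begin{definition}[Good view]
A view is \emph{good} if it satisfies the following conditions.
\begin{description}
\item[(G1)] Every route of the root can be followed in the view. The endpoints, called
\emph{partners}, have pairwise distinct colours. They are blocks if the root is a
point, and points otherwise. Each partner carries the reverse of the route leading to
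it.
\item[(G2)] If the root is a block, its partners carry exactly the point labels that it
lists. If the root is a point, it passes the local test with its partners as
neighbours.
\item[(G3)] If the root is a point, consider all colour sequences formed by a route of
the root followed by a route of the partner reached. Any two of them that end in the
same colour have the same reduced form.
\end{description}
\end{definition}

Let $\tau^-$ be the truncation of a view $\tau$ to depth $\ell-1$. We say that $\tau$
has the \emph{port} $(\tau^-,\sigma)$ for every subtree $\sigma$ rooted at a child of
its root.

\begin{procedure}[Bounded Coverability]\label{proc:main}
\mbox{}\\
\emph{Input:} An instance $(\R,F)$ of $\Cov(n,w)$.

\noindent\emph{Procedure:}
\begin{enumerate}
\item Guess a frame.
\item Introduce a variable $z_\tau$ for each good view $\tau$.
\item For each port $(\sigma,\sigma')$ write down the \emph{balance equation}
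\[
\sum_{\tau\text{ has port }(\sigma,\sigma')}z_\tau\;=\;
\sum_{\tau\text{ has port }(\sigma',\sigma)}z_\tau .
\]
\item Add the anchor constraints. For the number of blocks with a given label,
substitute the sum of all $z_\tau$ whose root has this label.
\end{enumerate}
\emph{Result:} Accept if the system has a solution in the natural numbers.
\end{procedure}

\begin{lemma}\label{lem:count}
If $(\R,F)$ has a witness, then for some frame the system has a solution in which the
variables of non-plain views sum to $O(|Z|)$. Conversely, every solution $z$ yields a
valid description with $\sum_\tau z_\tau$ vertices.
\end{lemma}

We use the following bound from \cite{GS78}, in the form given by
\cite[Theorem~17.1]{Sch86}. If an integral system $Ax\le b$ in $q$ unknowns has an
integer solution, then it has one with entries of absolute value at most $(q+1)D$. Here
$D$ is the largest absolute value of a subdeterminant of $[A\;b]$.

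\begin{proposition}\label{prop:dec}
Let $n,w\ge1$ be fixed with $1/n+1/w>1/2$. Then $\Cov(n,w)$ is NP-complete. Moreover,
there is a polynomial $P$ such that every positive instance has a witness in which the
lengths of the instantiations and the number of nodes of the network are at most
$2^{P(|\R|)}\cdot|F|$.
\end{proposition}

\begin{proof}
Procedure~\ref{proc:main} is correct by Lemmas~\ref{lem:description}
and~\ref{lem:count}. A frame has polynomial size. There are $O(|\R|(|Z|+1)^w)$ extended
labels, and views have constant size. So there are polynomially many views, and the
system can be built in polynomial time. Since integer programming is in NP, so is
$\Cov(n,w)$.

For hardness, let $H$ be an undirected graph and $k\ge2$. Encode undirected edges by
pairs of opposite edges with a new label. Take one rule without quantifications that
creates a copy of $H$, and let $F$ be the $k$-clique. There is a witness iff $H$
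contains a $k$-clique.

For the bound, take the solution given by Lemma~\ref{lem:count} and fix the variables of
non-plain views at their values. There are only $O(|\R|)$ plain extended labels, so the
number $q$ of remaining variables is polynomial in $|\R|$ alone. The remaining system,
including non-negativity, is solvable. Its coefficients are $O(|\R|)$, and its constant
terms are $O(|\R|(|Z|+1)+|F|)=O(|\R|^2|F|)$. A subdeterminant has order at most $q+1$
and involves the column of constants at most once. Hence
\[
D\le(q+1)!\cdot O(|\R|)^{q}\cdot O(|\R|^2|F|).
\]
For a suitable polynomial $P$ we thus obtain a solution with
$|Z|+\sum_\tau z_\tau\le2^{P(|\R|)}|F|$. Lemmas~\ref{lem:count}
and~\ref{lem:description} turn it into the required witness. \qed
\end{proof}

Example~\ref{ex:double} has $|\R|=O(k\log k)$. So already for $n=2$ and $w=3$ the factor
$2^{P(|\R|)}$ cannot be replaced by a polynomial.

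\section{Conclusions and Related Work}
For non-merging rules we have located the limit of the instantiation bound of
\cite{DS14}. As a bound on witnesses it stays linear in the error graph while
$1/n+1/w>1/2$, and beyond that it is not computable. The Dining Philosophers rules of
\cite{DS14} have width $1$, so they fall on the decidable side for every $n$. The
constants in our procedure are far too large for an implementation. We have not treated
rules that merge nodes, where one node can inherit the history of many others.

The closest work is \cite{DS14}, which treats one step exactly and builds on the
framework of K\"onig and St\"uckrath \cite{KS14}. Decidability of coverability for
ordinary graph transformation is mapped out in \cite{BDKSS12}. Fast-growing upper bounds
for the bounded path case were recently given in \cite{BS26}. In these papers the
difficulty comes from long computations, while ours have constant length.
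Counterexample-guided refinement for graph transformation with first-order conditions is
developed in \cite{KRSU25}. In \cite{FPISS17} tilings are used to show that checking
inductive invariants with quantifier alternation is undecidable. In our setting the
initial networks have arbitrary topology and the error is a plain subgraph, so the grid
has to be enforced by the overlap of patterns alone.

Several of our tools come from the study of graphs with prescribed neighbourhoods. The
existence of such graphs is undecidable in general, by work of Bulitko \cite{Bul73}.
Esselstein and Winkler \cite{EW10} showed that it is decidable in polynomial time for
cycle-free neighbourhoods. Views and universal covers are standard for anonymous networks
\cite{Ang80}, and graphs with prescribed views are characterized in \cite{BC17}.
Lemma~\ref{lem:count} follows this line. Colouring elements so that they can be glued
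according to an integer program is a device known from two-variable logic with counting
\cite{PH05}. The claim in the proof of Lemma~\ref{lem:skeleton} is a diameter bound under
positive curvature in the spirit of Stone \cite{Sto76}, here for complexes that need not
be surfaces. To our knowledge, the skeleton lemma and the resulting threshold are new.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:tiling}}
Fix a deterministic Turing machine whose halting problem on non-empty inputs is
undecidable. We assume that its tape is infinite to the right and that its head never
leaves the tape. Let $\Sigma$ contain the tape symbols, the \emph{heads} (pairs of a state
and a tape symbol), a wall $\#$, a second blank $\diamond$ and a bar $\bot$.

For triples without $\bot$, let $\delta(a,b,c)$ be the next content of a cell $b$ between
$a$ and $c$, where $\diamond$ is read as a blank. We put $\delta(a,\#,c)=\#$. For $b\ne\#$
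we leave $\delta$ undefined if $b$ is a head about to move onto a wall, or if the triple
contains several heads. Neither $\diamond$ nor $\bot$ is a value of $\delta$.

Call $s\colon\Z^2\to\Sigma$ \emph{correct} if the following holds for all $p$.
\begin{enumerate}
\item $s(p)=\bot$ iff $s(p+e_1)=\bot$.
\item If $s(p)=\diamond$, then $s(p+e_1)\in\{\diamond,\#\}$.
\item If $s(p)\ne\bot$, then either $s(p+e_2)=\delta(s(p-e_1),s(p),s(p+e_1))$, or
$s(p+e_2)=\bot$ and $s(p)$ is not a head in a non-halting state.
\end{enumerate}
For an input $x=x_1\dots x_k$ let $W_x=\#\,(q_0,x_1)\,x_2\dots x_k\,\diamond$, where $q_0$ is
the initial state. We claim that the machine halts on $x$ iff $W_x$ occurs in a row of a
correct periodic map.

Suppose that it halts. Start with a row of bars, and put above it $W_x$, padded with enough
copies of $\diamond$ for the whole run. Add the further configurations up to the halting
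one, each behind a wall. Repeating this rectangle gives a correct periodic map.

Conversely, let $W_x$ occur in a correct periodic map. By conditions 3 and~1 the row below
it consists of bars. By condition~2 and periodicity, $W_x$ is followed by copies of
$\diamond$ up to a wall. By periodicity there is also a first row of bars above $W_x$.
Below that row both walls persist, and the cells between them show the run on $x$. By
condition~3 the last of these configurations is halting.

Now let $C=\Sigma^3$. Let $\Hor$ express that two triples overlap in two symbols and that
their middle symbols satisfy conditions 1 and~2. Let $\Ver$ express condition~3. Then
periodic tilings correspond to correct periodic maps. Hence the machine halts on $x$ iff
the sequence of consecutive triples of $W_x$ is extendable. \qed

\subsection*{Proof of Lemma~\ref{lem:reduction}}
\emph{Part 1.} Let $t$ extend $c$ and have a period $N$ that is divisible by $6$. Take the
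nodes $(\Z/N\Z)^2$ and a hub, and link every other node to the hub. For $\R_{n,w}$ also add
a link from $p$ to $q$ whenever $p\sim q$ and $p<q$, where such pairs are taken modulo
$N\Z^2$. By (F2) and $N\ge6$ this is a network, and every face embeds into the torus. By
(F1) the faces of class $i$ partition the torus.

Apply $\rho_1,\dots,\rho_n$, using in step $i$ one copy for each face of class $i$, with the
tiles given by $t$. A pair $p<q$ in such a face is joined by a $\used$-edge before step $i$
iff $\first(p,q)<i$. So every step is enabled, and the last graph contains $F_c$.

\medskip\noindent\emph{Part 2.} At all times each node has at most one state. It changes
either along $\init,S_1,\dots,S_n$, or once from $\init$ to a tile state. In particular, a
node that ever acts as a hub is never matched by a private node. So its set of neighbours
never changes.

Let $h$ be the image of the hub of $F_c$, and let $A$ be its set of neighbours. The rules
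$\rho_1,\dots,\rho_n$ were applied at $h$ once each, in this order. As $h$ is quantified,
the copies of each of these steps partition $A$. Any other hub also starts with $\rho_1$,
which takes all its neighbours from $\init$ to tile states for good. Hence different hubs
have disjoint neighbourhoods. All $\used$-edges at nodes of $A$ therefore stem from the
steps at $h$. From now on we consider only these steps.

Let $v\in A$ have residue $\bar p$. In step $i$ it lies in exactly one copy. After a
translation by $6\Z^2$ it plays the role $v_p$ there. By (F1) the face of the copy is then
the unique face of class $i$ that contains $p$.

Let $q\sim p$. We claim that in the end exactly one node of residue $\bar q$ is joined to
$v$ by a $\used$-edge. Such an edge is introduced in step $i$ exactly for the positions $q'$
in this face with $\overline{q'}=\bar q$ and $\first(p,q')=i$. By (F2) the positions $q$ and
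$q'$ differ by at most $4$ in each coordinate, so $q'=q$. Thus exactly one such edge is
introduced, in step $\first(p,q)$. It is never removed, which proves the claim.

Denote this node by $v+(q-p)$. By (F1) the notation does not depend on the representative
$p$. After a step, any two private nodes of a copy are joined by a $\used$-edge. So
$v_q=v_p+(q-p)$ holds in every copy. Since $v$ lies in a copy of every face containing $p$,
property (F3) gives
\[
(v+e_1)+e_2\;=\;v+(e_1+e_2)\;=\;(v+e_2)+e_1 .
\]
The map $v\mapsto v+e_j$ has the inverse $v\mapsto v+(-e_j)$. We thus have two commuting
permutations of the finite set $A$, that is, an action of $\Z^2$.

Let $t(p)$ be the tile of the node to which $p$ moves the image of the node $v_0$ of $F_c$.
This map is periodic because $A$ is finite. It is a tiling because $v$ and $v+e_j$ always
lie in a common copy. Finally, the $\used$-edges of $F_c$ give $t(j,0)=c_j$. \qed

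\subsection*{Proof of Lemma~\ref{lem:description}}
\emph{Part 1.} Let $G_0\Rightarrow\dots\Rightarrow G_m$ be a witness in which no name of a
node is reused. The lifetime of a node is the set of all $i$ such that it belongs to $G_i$.
Let the anchors be the nodes in the images of the cores and of $F$, and let all other nodes
be points. Introduce a block for each copy of a quantification, adjacent to the points on
which its private nodes are placed. The degrees are at most $n$ and $w$, so the palette
suffices for the required colouring. Condition (N) holds, and so does (E) with
$g_i=G_i(s)$.

Conversely, take a valid description and choose admissible values satisfying (E) for each
bundle. Let $G_i$ consist of the nodes alive at $i$, with multiplicities $g_i$. Then $G_0$ is
a network. By (N) the placement in step $i$ is injective, and it creates and deletes exactly
the nodes in which $G_{i-1}$ and $G_i$ differ. By (E) we have $G_{i-1}\Rightarrow G_i$ and
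$F\subseteq G_m$.

\medskip\noindent\emph{Part 2.} Cores are placed on anchors. So all roles of $v$, and all
edges placed on slots that contain $v$, come from blocks adjacent to $v$. By coherence, two
points of these blocks are equal iff their colours are equal. The test uses colours as names
of points. It reads off from the labels the roles of $v$ and the slots containing $v$ on
which some edge is placed. It also reads off the numbers $a_i(s)$ and $b_i(s)$ for these
slots, and the lifetimes of their nodes. Then it checks (N). For each bundle with such a
slot, it tries the at most three admissible choices of initial values. On contradictory
labels the test fails.

All other bundles containing $v$ are consistent. Indeed, give the initial value $1$ to the
$\init$-slot of $v$ if $v$ is alive at time $0$, and give $0$ to all other slots. Then (E)
holds, as $v$ is neither quantified nor in the image of $F$.

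\medskip\noindent\emph{Part 3.} The number of roles of a given kind that an anchor plays in
step $i$ is an affine function of the numbers of blocks with each label. The same holds for
$a_i(s)$ and $b_i(s)$ if $s$ is a slot over $Z$. The frame fixes $g_0$ and the lifetimes, so
each $g_i$ is affine as well. Hence (N) and (E) are linear constraints. We only need the
slots that carry an edge of $N_0$, of $\varphi(F)$ or of a core, or on which some block label
places an edge. For all other slots all values are $0$. There are $O(|\R|(|Z|+1)^w)$ block
labels, so the system has polynomial size. Each block and each core places at most $|\R|$
edges, which gives the bounds on the entries. \qed

\subsection*{Proof of Lemma~\ref{lem:skeleton}}
Since $1/n+1/w>1/2$, either $\min(n,w)\le2$, or $\min(n,w)=3$ and $\max(n,w)\le5$. So we can
name the sides of $\Gamma$ as $A$ and $B$ such that one of two cases holds. Either all degrees
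in $A$ are at most $2$, or they are at most $3$ and all degrees in $B$ are at most $5$.

Let $K_0$ be the graph on $B$ in which two vertices are adjacent if they have a common
neighbour in $\Gamma$. Let $\Delta_0$ be the set of all three-element neighbourhoods of
vertices of $A$. We call its elements \emph{triangles}, and their two-element subsets
\emph{sides}. In both cases every vertex of $B$ lies in at most five triangles.

For $\Delta\subseteq\Delta_0$, distances and components \emph{in $\Delta$} refer to the graph
on $B$ formed by the sides of its triangles. A side is \emph{free} in $\Delta$ if it belongs to
exactly one triangle of $\Delta$.

\medskip\noindent\emph{Claim.} Suppose that no free side of $\Delta$ contains a vertex at
distance at most $3$ from $x_0$ in $\Delta$. Then no vertex has distance $4$ from $x_0$ in
$\Delta$.

\medskip
To prove this, let $\mathrm{lk}(x)$ be the graph formed by the edges $yz$ with
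$\{x,y,z\}\in\Delta$. It has at most five edges. If $x$ has distance at most $3$ from $x_0$,
then all degrees in $\mathrm{lk}(x)$ are at least $2$, since no side $xy$ is free. So
$\mathrm{lk}(x)$ has at most five vertices, and any two non-adjacent ones have a common
neighbour.

Assume that $x_0,\dots,x_4$ is a shortest path in $\Delta$. For $i=1,2,3$ the vertices
$x_{i-1}$ and $x_{i+1}$ belong to $\mathrm{lk}(x_i)$ and are not adjacent there. Let $y_i$ be a
common neighbour in $\mathrm{lk}(x_i)$. Then $\{x_{i-1},x_i,y_i\}$ and $\{x_i,x_{i+1},y_i\}$ are
triangles, and $y_i$ has distance exactly $i$ from $x_0$. Consequently
\[
y_1,\;x_1,\;y_2,\;x_3,\;y_3
\]
is a path on five distinct vertices in $\mathrm{lk}(x_2)$. Both $y_1$ and $y_3$ need a second
edge in $\mathrm{lk}(x_2)$, and at most one edge is left. So $y_1y_3$ is an edge. This is
impossible, as $y_1$ and $y_3$ have distances $1$ and $3$ from $x_0$. The claim follows.

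\medskip\noindent\emph{Peeling.} We proceed in rounds $j=0,1,\dots$ and obtain $\Delta_{j+1}$ by
removing from $\Delta_j$ all triangles with a free side. For each removed triangle we choose one
free side, and we delete the chosen sides from $K_j$ to obtain $K_{j+1}$. A deleted side belongs
to no other triangle of $\Delta_j$. Hence $K_{j+1}$ still contains all sides of $\Delta_{j+1}$,
and also the two other sides of each removed triangle.

Put $J=5555$ and fix a vertex $x_0$. In $\Delta_0$ each vertex has at most $10$ neighbours. So at
most $1111$ vertices have distance at most $3$ from $x_0$ in $\Delta_0$, and they lie in at most
$J$ triangles. In some round $j\in\{0,\dots,J\}$ none of these triangles is removed. Then the
claim applies to $\Delta_j$, and the component of $x_0$ in $\Delta_j$ has at most $1111$ vertices.
Since $\Delta_J\subseteq\Delta_j$ and $x_0$ was arbitrary, every component of $\Delta_J$ has at
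most $1111$ vertices.

\medskip\noindent\emph{Walks on $B$.} Choose a spanning tree in each component of $\Delta_J$. Let
$T_B$ consist of these trees and of those edges of $K_J$ that are not sides of $\Delta_J$. We
define a walk $\theta(x,y)$ in $T_B$ for each edge $xy$ of $K_0$. If $xy$ is a side of $\Delta_J$,
take the path in the spanning tree. For any other edge of $K_J$ take the edge itself. Then treat
the rounds $j=J-1,\dots,0$ in this order. If $xz$ was deleted in round $j$ with the triangle
$\{x,y,z\}$, put $\theta(x,z)=\theta(x,y)\theta(y,z)$. Both factors are already defined, because
$xy$ and $yz$ belong to $K_{j+1}$.

All these walks have length at most $1110\cdot2^J$, and $\theta(y,x)$ is the reverse of
$\theta(x,y)$. Let $\theta(x,x)$ be the walk of length $0$. Then
\begin{equation}\label{eq:theta}
\theta(x,y)\,\theta(y,z)\simeq\theta(x,z)
\end{equation}
whenever $x,y,z$ are neighbours of one vertex of $A$. This is immediate if two of them coincide.
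For a triangle of $\Delta_J$ it holds because all three walks run in one tree. For a removed
triangle it holds by definition for one order of the vertices, and hence by cancellation for all
orders.

\medskip\noindent\emph{Walks on $\Gamma$.} For each non-isolated $a\in A$ choose a neighbour
$h(a)$. Let $T$ consist of $T_B$, the vertices of $A$ and the edges $a\,h(a)$. For a neighbour $b$
of $a$, let $\pi(a,b)$ be the edge to $h(a)$ followed by $\theta(h(a),b)$. Let $\pi(b,a)$ be its
reverse. Then (S1) and (S2) hold with $\ell=1110\cdot2^J+1$.

By \eqref{eq:theta} we have $\pi(b,a)\pi(a,b')\simeq\theta(b,b')$ for every common neighbour $a$
of $b$ and $b'$. So for two common neighbours $a,a'$ we obtain
\[
\pi(b,a)\,\pi(a,b')\simeq\pi(b,a')\,\pi(a',b').
\]
This is (S3) for walks that start in $B$. Prefixing both sides with $\pi(a,b)$ and appending
$\pi(b',a')$ gives $\pi(a,b')\pi(b',a')\simeq\pi(a,b)\pi(b,a')$. This is (S3) for walks that start
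in $A$. \qed

\subsection*{Proof of Lemma~\ref{lem:count}}
\emph{From a witness to a solution.} Take the frame and the description $\Gamma$ given by
Lemma~\ref{lem:description}. Its colouring makes it coherent. Apply Lemma~\ref{lem:skeleton}, and
extend the label of each vertex $x$ by the colour sequences of the walks $\pi(x,y)$. By (S1) and the
colouring, $T$ is proper.

All views in $T$ are good. Indeed, the partners of a vertex correspond to its neighbours in
$\Gamma$. So (G1) follows from (S2) and the colouring, (G2) from validity, and (G3) from coherence
and (S3).

Let $z_\tau$ be the number of vertices with view $\tau$. The ports of a vertex correspond
bijectively to its edges in $T$, and an edge gives opposite ports $(\sigma,\sigma')$ and
$(\sigma',\sigma)$ to its two ends. So the balance equations hold. The anchor constraints hold by
validity. By (N), at most $n|Z|$ blocks list an anchor. Since the degree of $T$ and the depth of the
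views are bounded by constants, only $O(|Z|)$ vertices have a non-plain view.

\medskip\noindent\emph{From a solution to a description.} For each $\tau$ create $z_\tau$ vertices
$x$ with $\tau(x)=\tau$, and give them the extended label of the root of $\tau$. The two components
of a port differ, since their roots have different colours. For each pair of opposite ports, the
balance equation lets us choose a bijection between the vertices having the one and the vertices
having the other. Join corresponding vertices by an edge. The ports of a vertex lead to pairwise
distinct colours, all different from its own. So the resulting graph $T'$ is simple and proper.

We show by induction on $j\le\ell$ that the view of each $x$ in $T'$ agrees with $\tau(x)$ up to
depth $j$. This is clear for $j=0$, so assume it for some $j<\ell$. The neighbours of $x$ correspond
bijectively to the child subtrees $\sigma$ of $\tau(x)$, and the neighbour $y$ for $\sigma$ satisfies
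$\tau(y)^-=\sigma$. By induction the view of $y$ agrees with $\sigma$ up to depth $j$. This gives the
statement for $j+1$. Hence the view of $x$ is $\tau(x)$, and it is good.

Define $\Gamma'$ by joining each vertex to the endpoints of its routes in $T'$. By (G1) this relation
is symmetric, and $\Gamma'$ is a simple bipartite graph. By (G2) it is a description. Consider two
walks of length $2$ in $\Gamma'$ that start in the same point and end in the same colour. By (G3) the
corresponding walks in $T'$ have the same reduced colour sequence. As $T'$ is proper, they have the
same endpoint. Thus $\Gamma'$ is coherent.

By (G2) all local tests succeed, and the anchor constraints hold because $z$ is a solution. Every
bundle either contains a point or is a bundle over $Z$. Therefore $\Gamma'$ is valid by parts 2
and~3 of Lemma~\ref{lem:description}. \qed

\end{document}
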